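# Which Hypothesis Classes Can Source Data Regularize?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a source risk to a target risk can make learning uniformly stable even when the two tasks are unrelated. We ask whether well-chosen source data can regularize as well as a well-chosen penalty. For linear classes in dimension $d$, we introduce a feature structure constant $\kappa$. For a family of source losses that includes the logistic loss, we prove that the best attainable sum of stability and bias is $\sqrt{\kappa/n}$, up to a factor $O(\sqrt{\log d})$, once the target sample size $n$ exceeds an explicit threshold. For trace-norm balls and for sparse codes over a twofold overcomplete dictionary, no source with any convex loss improves on the rate of ridge regularization, although other penalties have exponentially better dependence on the dimension. Finally, a single source-specific intercept makes logistic source data exactly as powerful as arbitrary convex penalties.

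## 1 Introduction

A learner with few examples can be stabilized by a penalty or by borrowed data. Domain adaptation takes the second route and minimizes a weighted sum of target and source risks [Blitzer *et al.*, 2008]. [Liu *et al.*, 2017] explained why this can work with unrelated labels. If the loss is strongly convex and the source observations reconstruct every target observation, the source acts as a Tikhonov matrix and the algorithm is uniformly stable. Catalytic priors [D. Huang *et al.*, 2020] and synthetic-data regularization [Li and Huang, 2024; Shidani *et al.*, 2025] use auxiliary examples for a similar purpose.

Much more is known about penalties. Non-Euclidean penalties give stability in general norms [Attia and Koren, 2022; Vary *et al.*, 2024]. For online linear prediction on symmetric bodies, some convex penalty is always nearly optimal [Srebro *et al.*, 2011; Gatmiry *et al.*, 2024]. Lower bounds are known for quadratic penalties [Cheng *et al.*, 2019] and for fixed coordinate-separable penalties [Johnson *et al.*, 2025]. These do not cover source risks, which may use any number of directions at any scales.

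Can source data replace any penalty, and if not, which classes can they regularize? To our knowledge this question has not been studied. We give three answers.

1. For logistic-type source losses, one reconstruction property is both necessary and sufficient. It determines the optimal rate for every symmetric class and domain, up to logarithms.
2. For two classes from learning to learn, every convex source loss needs polynomially many target examples to become stable with small bias. A penalty needs only logarithmically many.
3. The gap vanishes if the source has its own intercept.

In contrast to the earlier analyses of auxiliary data, our lower bounds hold for all source observations, labels, weights and sample sizes.

**Organization of the paper.** Section 2 fixes the setting and Section 3 motivates the constant $\kappa$. Sections 4, 5 and 6 present the three answers, and Section 7 concludes. The proofs are in Section A.

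## 2 Preliminaries

The hypothesis class $W$ and the target observation domain $X$ are origin-symmetric convex bodies in $\mathbb R^d$, $d\ge2$, with $|\langle w,x\rangle|\le1$ on $W\times X$. Put
$$\|h\|=\max_{x\in X}\langle x,h\rangle,\qquad |a|_W=\max_{w\in W}\langle a,w\rangle,\qquad L=\log(2d).$$
Let $\theta\in(0,1]$ be the largest number such that $|a|_W\le\theta$ implies $a\in X$. Then $\|h\|\le\theta t$ implies $h\in tW$. We call $(W,X)$ a *dual pair* if $\theta=1$. In that case $W$ is the unit ball of $\|\cdot\|$.

The target loss is $\chi(y\langle w,x\rangle)$ with $y\in\{-1,1\}$. On $[-1,1]$ we assume that $\chi$ is convex and $C^2$, with $-\sigma\le\chi'\le-\mu<0$. The logistic and hinge losses both qualify. Positive constants $c,C$ depend only on the losses.

For a target sample $S$ of size $n\ge2$ with empirical risk $R_n$, and a convex $\Omega:\mathbb R^d\to\mathbb R$, the learner returns
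$$w_S\in\arg\min_{w\in W}\ R_n(w)+\Omega(w).\tag{1}$$

**Definition 1 (Stability cost)** *Let $\beta$ be the supremum of $|\chi(\langle w_S,x\rangle)-\chi(\langle w_{S'},x\rangle)|$ over $x\in X$, samples $S,S'$ differing in at most one example, and minimizers. Let $\varepsilon$ be the supremum of $R_n(w_S)-\min_WR_n$. The stability cost is $\rho_n(\Omega)=\beta+\varepsilon$.*

Here $\beta$ is the uniform stability, and $\rho_n(\Omega)$ bounds the expected excess risk [Bousquet and Elisseeff, 2002]. The bias $\varepsilon$ must be counted, since ignoring the target sample is perfectly stable. Our lower bounds also hold under any fixed tie-breaking rule.

A *source risk* with loss $\phi$ is a finite sum
$$\Omega(w)=\sum_jm_j\,\phi(y_j^s\langle w,x_j^s\rangle),\qquad m_j>0,\quad x_j^s\in\mathbb R^d,\quad y_j^s\in\{-1,1\}.\tag{2}$$
We write $\rho_n^\phi$ for the infimum of $\rho_n$ over source risks, and $\rho_n^*$ for the infimum over all convex $\Omega$. The objective of [Liu *et al.*, 2017] has $\phi=\chi$ and equal weights. Requiring equal weights does not change $\rho_n^\phi$, because examples may be repeated (see Lemma 1(b)).

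## 3 Sparse Prediction and Motivation

Let $W$ be the $\ell_1$ ball and $X$ the cube. Suppose, as in [Liu *et al.*, 2017], that every $x\in X$ equals $\sum_j\gamma_jx_j^s$ with $\|\gamma\|_2\le r$. Then $\|h\|_1^2\le r^2Q(h)$, where $Q(h)=\sum_j\langle x_j^s,h\rangle^2$. Averaging over sign vectors $h$ gives $r^2\max_WQ\ge d$. An analysis through a fixed Tikhonov matrix therefore certifies no more than the rate $\sqrt{d/n}$.

Logistic data can do better. Copies of one observation $b$ at dyadic scales produce curvature of order $1/|\langle b,w\rangle|$, as an entropy penalty does. This suggests weighting each squared reconstruction coefficient by $|\langle b,w\rangle|$.

**Definition 2 (Feature structure constant)** *For a finite spanning family $B=[b_1,\dots,b_m]$, let*
$$N(B)=\max_{w\in W}\sum_j|\langle b_j,w\rangle|,\qquad V(B)=\sup_{x\in X}\ \inf_{B\gamma=x}\ \max_{w\in W}\sum_j\gamma_j^2|\langle b_j,w\rangle|.$$
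*The feature structure constant of $(W,X)$ is $\kappa=\inf_BN(B)V(B)$.*

In the example, $B=I$ gives $N(B)=V(B)=1$. The form of $V$ resembles the shadow norm in quantum estimation [H.-Y. Huang *et al.*, 2020].

## 4 Domain Adaptation

We now show that no source has a substantially better mechanism than the one just described.

**Definition 3 (Regular loss)** *A loss $\phi:\mathbb R\to\mathbb R$ is regular if it is convex, Lipschitz, and $C^2$ near $0$ with $\phi''(0)>0$.*

These are admissibility and a smooth, local form of strong convexity. The logistic loss is regular.

**Theorem 1** *For every pair $(W,X)$, every regular $\phi$ and every $n\ge2$,*
$$c\min\left\{\theta,\sqrt{\frac{\kappa}{nL}}\right\}\le\rho_n^\phi\le C\sqrt{\frac{\kappa L}{n}}.$$

See the proof in the Appendix. The source in the upper bound gives both labels to every observation, so its labels carry no information. The lower bound is a converse to feature structure transfer: from any source that stabilizes the learner with small bias, we extract bases that reconstruct every target observation.

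For a dual pair, let $\delta$ be the infimal distortion of linear embeddings of $(\mathbb R^d,\|\cdot\|)$ into the spaces $\ell_1^m$.

**Corollary 1** *For dual pairs, $\delta\le\kappa\le\delta^2$. Hence a family of dual pairs satisfies $\rho_n^\phi\le\mathrm{polylog}(d)/\sqrt n$ for all $n$ if and only if $\delta\le\mathrm{polylog}(d)$.*

Thus source data attain the rate $\sqrt{L/n}$ for $\ell_p$ balls with $1\le p\le2$ and for group lasso balls, all of which have $\delta=1$.

The distortion alone does not determine the rate. The mixed norm $\ell_2^k(\ell_1^k)$ has $\delta\ge c\sqrt k$, by a theorem of Kwapień and Schütt (see [Naor and Schechtman, 2016]). For this norm $B=I$ gives $N(B)=\sqrt k$ and $V(B)\le1$, so $\kappa\le\sqrt k$. The $k\times k$ trace norm has $\delta\le\sqrt k$, yet Corollary 2 below forces $\kappa\ge ck/\log(2k)$. Both ends of Corollary 1 therefore occur, up to a logarithm.

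## 5 Learning to Learn

Learning to learn often uses predictors $D\gamma$ with a sparse code $\gamma$ [Maurer *et al.*, 2013], or matrices of small trace norm. For such classes we prove a barrier that holds for every convex source loss, including the hinge, square and exponential losses.

**Theorem 2** *Let $(W,X)$ be a dual pair and $G$ a standard Gaussian vector. Suppose that a random $z\in W$ satisfies $\Pr(|\langle a,z\rangle|\ge\tau\|a\|_2)\ge p$ for all $a$, where $p,\tau>0$. Then every finite sum $\Omega(w)=\sum_j\phi_j(\langle a_j,w\rangle)$ with convex $\phi_j:\mathbb R\to\mathbb R$ satisfies*
$$\rho_n(\Omega)\ge c\min\left\{1,\frac{p\tau\,\mathbb E\|G\|}{\sqrt n}\right\},$$
*where $c$ depends only on $\chi$.*

By [Kashin, 1977], there is an absolute constant $c_K>0$ such that, in every dimension, some orthogonal matrix $U$ satisfies
$$\|a\|_1+\|U^Ta\|_1\ge c_K\sqrt d\,\|a\|_2\quad\text{for all }a.\tag{3}$$

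**Corollary 2** *Consider either of the following dual pairs:*

*(i) $W$ is the trace-norm ball of $d_1\times d_2$ matrices, and $k=\min\{d_1,d_2\}$;*

*(ii) $W=\{D\gamma:\|\gamma\|_1\le1\}$, where $D=[I,U]$ with $U$ as in (3), and $k=d$.*

*The infimum of $\rho_n$ over all sources and all convex source losses is $\Theta(\min\{1,\sqrt{k/n}\})$, and ridge regularization attains this order. In contrast, $\rho_n^*\le C\sqrt{\log(2k)/n}$.*

An invertible square dictionary has $\kappa=1$. Doubling the number of atoms can thus raise the required target sample size from $O(\log d)$ to order $d$.

These lower bounds concern stability. They do not bound the i.i.d. excess risk, which can be small for other reasons. In online learning they do limit prediction. Let $\chi$ be the hinge loss, and fix for each $g$ a minimizer $w(g)$ of $\Omega-\langle g,\cdot\rangle$ on $W$. In round $i\le n$, the online version of (1) plays $w(\frac1n\sum_{l<i}y_lx_l)$.

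**Proposition 1** *For $n\ge4$, the lower bounds of Theorems 1 and 2 and Corollary 2 also hold for the worst-case average regret of this learner.*

## 6 A Source Intercept

We now give the source one parameter that the target does not share, in the spirit of domain-specific features [Daumé III, 2007]. The learner solves
$$\min_{w\in W}\ \inf_{t\in\mathbb R}\ R_n(w)+\sum_jm_j\log\left(1+e^{-y_j^s(\langle w,x_j^s\rangle+t)}\right).\tag{4}$$

**Theorem 3** *For every $(W,X)$ and $n\ge2$, the infimum of the stability cost of (4) over finite sources equals $\rho_n^*$.*

For the classes of Corollary 2, this one parameter improves $\sqrt{k/n}$ to $\sqrt{\log(2k)/n}$. The proof uses the limit of infinitely imbalanced logistic regression studied by [Owen, 2007].

## 7 Conclusion

We determined, up to logarithms, how well source data with a regular loss can regularize a symmetric linear class. Source data can be exponentially better than a Tikhonov matrix and exponentially worse than a general penalty. The second gap is caused by sharing all parameters between the domains.

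Two questions remain. For the hinge source loss we have the barrier of Theorem 2 but no general characterization. Also, the sources in Theorem 3 may be exponentially large, and we do not know when polynomial size suffices.

## A Appendix

### A.1 Used Tools

Write $\Delta_hf(w)=f(w+h)+f(w-h)-2f(w)$. If $\phi:\mathbb R\to\mathbb R$ is convex with second-derivative measure $\nu$, then
$$\Delta_s\phi(t)=\int(|s|-|t-b|)_+\,\nu(db).\tag{5}$$
As a function of $t$ or of $b$, the integrand is a tent of area $s^2$.

Fix $e_1,\dots,e_d\in W$ with maximal absolute determinant (an Auerbach basis). By Cramer's rule, every $w\in W$ has coordinates in $[-1,1]$ in this basis, so
$$|a|_W\le\sum_i|\langle a,e_i\rangle|.\tag{6}$$

**Lemma 1** *(a) If $\Omega_0$ is $\lambda$-strongly convex on $W$ for $\|\cdot\|$ and has oscillation at most $A$ on $W$, then some positive multiple of it has cost at most $C\sqrt{A/(\lambda n)}$.*

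*(b) If $\Omega_k\to\Omega$ uniformly on $W$, up to additive constants, then $\limsup_k\rho_n(\Omega_k)\le\rho_n(\Omega)$.*

*Proof.* Part (a) is the standard argument. For $t\Omega_0$ we have $\varepsilon\le tA$. Adding the optimality inequalities for $S$ and $S'$ gives $t\lambda\|w_S-w_{S'}\|^2\le2\sigma\|w_S-w_{S'}\|/n$. Hence $\beta\le2\sigma^2/(t\lambda n)$, and we optimize $t$.

For (b), choose samples, minimizers and test points that nearly attain the suprema for $\Omega_k$, and pass to convergent subsequences. Limits of these minimizers are minimizers for $\Omega$ and the limiting samples. ■

Both lower bounds rest on the following converse.

**Lemma 2** *There is $c_0\in(0,1)$ such that the following holds whenever $\Omega$ is convex and $\rho_n(\Omega)<\rho\le c_0\theta$. For all $w\in W/4$, $v\in\partial\Omega(w)$ and $h\in W/2$,*
$$|\Omega(h)-\Omega(0)|\le C\rho,\qquad |v|_W\le C\rho,\tag{7}$$
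$$\Delta_h\Omega(w)+C\langle v,h\rangle^2\ge\frac2n(\mu\|h\|-\rho).\tag{8}$$
*The constants depend only on $\chi$.*

*Proof.* Let $|a|_W=2\rho/\mu$. For small $c_0$ we have $a\in X$. Let $w_a$ be the output on $n$ copies of $(a,1)$. The bias bound gives $\langle a,w_a\rangle\ge|a|_W/2$. Comparison with $0$ gives $\Omega(w_a)\le\Omega(0)+2\sigma\rho/\mu$.

So the closed convex set $\{z\in W:\Omega(z)\le\Omega(0)+2\sigma\rho/\mu\}$ has support function at least half that of $W$, and hence contains $W/2$. Together with $\Omega(h)\ge2\Omega(0)-\Omega(-h)$, this proves the first bound in (7). The second follows from $\langle v,z\rangle\le\Omega(w+z)-\Omega(w)$ for $z\in W/4$.

For small $c_0$, the vector $2v/\mu$ lies in $X$. By continuity, some $s\in[0,2/\mu]$ satisfies $\frac{n-1}n s\chi'(s\langle v,w\rangle)=-1$. Then $w$ minimizes
$$F=\Omega+\tfrac{n-1}n\chi(s\langle v,\cdot\rangle)$$
on $W$. For $x\in X$, let $u_x$ be the output on $n-1$ copies of $(sv,1)$ and one copy of $(x,1)$. For every $z\in W$, optimality and stability give
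$$F(z)+\frac{\chi(\langle x,z\rangle)}n\ge F(u_x)+\frac{\chi(\langle x,u_x\rangle)}n\ge F(w)+\frac{\chi(\langle x,u_0\rangle)-\rho}n.$$
Choosing $x$ with $\langle x,z-u_0\rangle=\|z-u_0\|$ yields $F(z)-F(w)\ge(\mu\|z-u_0\|-\rho)/n$. Add this for $z=w\pm h$ and use the triangle inequality. Since $\chi''$ is bounded, $\Delta_hF(w)\le\Delta_h\Omega(w)+C\langle v,h\rangle^2$, and (8) follows. ■

Below we decrease $c_0$ when needed.

### A.2 Proof of Theorem 1

**Upper bound.** Fix $u>0$ such that $\phi$ is $C^2$ with $\phi''>0$ on a neighborhood of $[-u,u]$. Take $B$ with nonzero columns, and put $\tau_j=\frac1d\sum_i|\langle b_j,e_i\rangle|>0$.

For each $j$ and each $s=2^k\tau_j$ with $0\le k\le\lceil\log_2d\rceil$, include the two examples $(ub_j/s,\pm1)$ with weight $s$. Call the resulting source risk $\Omega_0$. It imitates the hyperbolic entropy of [Ghai *et al.*, 2020].

Write $t=\langle b_j,w\rangle$. Each pair exceeds its value at $0$ by an amount in $[0,C|t|]$. So the oscillation of $\Omega_0$ on $W$ is at most $CLN(B)$.

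Each pair is convex in $t$ and has second derivative at least $c/s$ on $|t|\le s$. By (6), $|t|\le d\tau_j$ on $W$, so some scale satisfies $|t|\le s\le2(\tau_j+|t|)$. Along segments of $W$ in direction $h$, the distributional second derivative of $\Omega_0$ is therefore at least $cJ_w(h)$, where
$$J_w(h)=\sum_j\frac{\langle b_j,h\rangle^2}{\tau_j+|\langle b_j,w\rangle|}.$$
If $x=B\gamma$, then Cauchy–Schwarz gives $\langle x,h\rangle^2\le J_w(h)\sum_j\gamma_j^2(\tau_j+|\langle b_j,w\rangle|)$. Since every $e_i$ lies in $W$, we get $\|h\|^2\le2V(B)J_w(h)$. Lemma 1(a) completes the upper bound.

**Lower bound.** Write $\Omega(w)=\sum_{j\ge1}m_j\phi(\langle a_j,w\rangle)$ with $a_j\ne0$, and suppose that $\rho_n(\Omega)<\rho\le c_0\theta$. It suffices to prove $\kappa\le Cn\rho^2L$. The random sums in Steps 2 and 4 are adapted from classical embeddings into $L_1$ [Bretagnolle and Dacunha-Castelle, 1969].

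*Step 1: the size of the source.* Using right derivatives, let $v(w)=\sum_{j\ge1}m_j\phi'(\langle a_j,w\rangle)a_j\in\partial\Omega(w)$. Set $a_0=v(0)$ and $m_0=1$. From now on, sums include $j=0$.

Let $H(t)=\min\{t^2,|t|\}$. Regularity and convexity give $\Delta_t\phi(0)\ge cH(t)$. Since $H(2t)\le4H(t)$, inequality (7) implies
$$\sum_jm_jH(\langle a_j,w\rangle)\le C\rho\qquad(w\in W).\tag{9}$$

Fix a probability measure $\pi$ on $W$, and define
$$\bar t_j=\mathbb E_{z\sim\pi}|\langle a_j,z\rangle|,\qquad Q_\pi(h)=\sum_j\frac{m_j\langle a_j,h\rangle^2}{1+\bar t_j}.$$
We have $|\phi'(t)-\phi'(0)|\le C\min\{1,|t|\}$. We also have $\min\{1,t^2\}(1+|t'|)\le2H(t)+H(t')$ for all $t,t'$. Hence Cauchy–Schwarz and (9) give $\langle v(w)-v(0),h\rangle^2\le C\rho\,Q_\pi(h)$. As $\bar t_0\le C$ by (7), it follows that
$$\langle v(w),h\rangle^2\le CQ_\pi(h)\qquad(w\in W).\tag{10}$$

*Step 2: curvature at a Cauchy point.* We claim that a centered Cauchy variable $T$ of scale $\varsigma$ satisfies
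$$\mathbb E\Delta_s\phi(T)\le Cs^2\min\{1,1/\varsigma\}.\tag{11}$$
The measure $\nu$ in (5) is finite and the density of $T$ is at most $1/\varsigma$. This gives the bound $Cs^2/\varsigma$. For $|s|>u/2$, the bound $Cs^2$ follows from the Lipschitz property. For $|s|\le u/2$, the part of $\nu$ on $[-u,u]$ has bounded density and contributes at most $Cs^2$. The remaining tents are supported in $|t|\ge u/2$, where every centered Cauchy density is at most $1/u$. This proves (11).

Let $z_i=e_i$ for $i\le d$, and draw $z_{d+1},\dots,z_{2d}$ independently from $\pi$. With independent standard Cauchy variables $\zeta_i$, put
$$w=\frac1{AdL}\sum_{i=1}^{2d}\zeta_iz_i.$$
With probability at least $3/4$, all $|\zeta_i|\le8d$, and $\mathbb E\min\{|\zeta_i|,8d\}\le CL$. By Markov's inequality, a large absolute constant $A$ ensures $\Pr(w\in W/4)\ge1/2$.

Given the $z_i$, the variable $\langle a_j,w\rangle$ is Cauchy with scale $\varsigma_j=\sum_i|\langle a_j,z_i\rangle|/(AdL)$. Fix $j\ge1$, and let $Y_0,\dots,Y_d$ be independent copies of $|\langle a_j,z\rangle|$ with $z\sim\pi$. Using $Y_0\le|a_j|_W$, exchangeability and the convention $0/0=0$,
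$$\bar t_j\,\mathbb E\frac1{|a_j|_W+Y_1+\dots+Y_d}\le\mathbb E\frac{Y_0}{Y_0+\dots+Y_d}\le\frac1{d+1}.$$
By (6), this gives $\bar t_j\,\mathbb E[1/\varsigma_j]\le AL$. Thus $\mathbb E\min\{1,1/\varsigma_j\}\le CL/(1+\bar t_j)$, and (11) yields $\mathbb E\Delta_h\Omega(w)\le CLQ_\pi(h)$.

Now let $\|h\|=2\rho/\mu$, so that $h\in W/2$. Apply (8) and (10) on the event $w\in W/4$, and use $\Delta_h\Omega\ge0$ elsewhere. We obtain $\rho/n\le CLQ_\pi(h)$. By homogeneity,
$$\|h\|^2\le KQ_\pi(h)\quad\text{for all }h\text{ and }\pi,\qquad K=Cn\rho L.\tag{12}$$

*Step 3: one code for each observation.* Fix $x\in X$. By (12), $\langle x,h\rangle^2\le KQ_\pi(h)$ for all $h$. Hilbert space duality gives, for each $\pi$, coefficients with $x=\sum_jm_j\gamma_ja_j$ and $\sum_jm_j\gamma_j^2(1+\bar t_j)\le K$.

The last expression is convex in $\gamma$ and affine in $\pi$. Apply the minimax theorem on the compact convex set of representations of $x$ with $\sum_jm_j\gamma_j^2\le K$. It provides a single $\gamma$ such that
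$$x=\sum_jm_j\gamma_ja_j,\qquad\max_{w\in W}\sum_jm_j\gamma_j^2(1+|\langle a_j,w\rangle|)\le K.\tag{13}$$

*Step 4: the bases.* Split terms into identical copies until every $m_j\le\rho$. This preserves (9) and (13). Let $\xi_j\in\{-1,0,1\}$ be independent and symmetric, with $\mathbb E\xi_j^2=m_j/\rho$. For each outcome $\omega$, define
$$b_\omega=\rho\Pr(\omega)\sum_j\xi_j(\omega)a_j,\qquad\Gamma_\omega=\sum_j\xi_j(\omega)\gamma_j.$$
The family $B=(b_\omega)$ does not depend on $x$, and $B\Gamma=x$.

Fix $w\in W$, and put $t_j=\langle a_j,w\rangle$ and $Z=(\sum_j\xi_j^2t_j^2)^{1/2}$. By (9),
$$\mathbb EZ\le\Big(\sum_{|t_j|\le1}\frac{m_jt_j^2}\rho\Big)^{1/2}+\sum_{|t_j|>1}\frac{m_j|t_j|}\rho\le C.$$
Conditioning on the $|\xi_j|$ gives $\sum_\omega|\langle b_\omega,w\rangle|=\rho\,\mathbb E|\sum_j\xi_jt_j|\le\rho\,\mathbb EZ$. So $N(B)\le C\rho$.

Under the same conditioning, Cauchy–Schwarz and the fourth-moment bound for Rademacher sums give
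$$\sum_\omega\Gamma_\omega^2|\langle b_\omega,w\rangle|\le\sqrt3\,\rho\,\mathbb E\Big[Z\sum_j\xi_j^2\gamma_j^2\Big]\le\sqrt3\sum_jm_j\gamma_j^2(|t_j|+\mathbb EZ)\le CK.$$
The middle inequality uses $Z\le|t_j|+(\sum_{l\ne j}\xi_l^2t_l^2)^{1/2}$ and independence. Hence $V(B)\le CK$, and $\kappa\le Cn\rho^2L$. ■

### A.3 Proof of Corollary 1

Suppose that $\|w\|\le\|B^Tw\|_1\le A\|w\|$ for all $w$. Comparing support functions shows that every $x\in X$ equals $B\gamma$ with $\|\gamma\|_\infty\le1$. So $N(B),V(B)\le A$, and $\kappa\le\delta^2$.

Conversely, take any $B$ and any $w$ with $\|w\|=1$. Choose $x\in X$ with $\langle x,w\rangle=1$. Cauchy–Schwarz gives $1\le V(B)\|B^Tw\|_1\le V(B)N(B)$. Thus $B^T$ has distortion at most $N(B)V(B)$. The last assertion follows from Theorem 1. ■

### A.4 Proof of Theorem 2

Normalize $\|a_j\|_2=1$, put $M=\mathbb E\|G\|$, and suppose that $\rho_n(\Omega)<\rho\le c_0$. We test (8) at a random point and in an independent random direction.

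*The point.* Let $q=1-p/2$. Take copies $z_i$ of $z$, variables $U_i$ uniform on $[-1,1]$, and $U$ uniform on $[1/2,1]$, all independent. Define
$$Y=\frac{1-q}2\sum_{i\ge0}q^iU_iz_i\in W/2,\qquad w=\frac{UY}4.$$
Fix a unit vector $a$, and let $T=\langle a,Y\rangle$. If $I$ is the first index with $|\langle a,z_I\rangle|\ge\tau$, then $\mathbb Eq^{-I}\le\sum_ip(1-p)^iq^{-i}\le2$. Given the $z_i$, the density of $T$ is at most $2q^{-I}/(p\tau)$.

With $b_0=p\tau/32$, the density of $T$ is therefore at most $1/(8b_0)$. In particular, $\Pr(|T|\ge2b_0)\ge1/2$. Conditioning on $U$ and on $T$, respectively, shows that the density $f$ of $\langle a,w\rangle$ satisfies
$$f(t)\le\frac1{b_0},\qquad f(t)\le\frac2{|t|}\Pr(|T|\ge4|t|).\tag{14}$$

*The direction.* The Euclidean Lipschitz constant of $\|\cdot\|$ is at most $\sqrt{\pi/2}\,M$. So the Gaussian Poincaré inequality gives $\mathbb E\|G\|^2\le3M^2$. Let $G'$ be $G$ conditioned on $\|G\|\le6M$, an event of probability at least $5/6$. Then $\mathbb E\|G'\|\ge M-3M^2/(6M)=M/2$.

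Put $h=4\rho G'/(\mu M)$. For small $c_0$,
$$\mu\,\mathbb E\|h\|\ge2\rho,\qquad8h\in W/2,\qquad\mathbb E\langle a,h\rangle^2\le\eta^2:=C\rho^2/M^2.\tag{15}$$
By Prékopa's theorem, $s=\langle a,h\rangle$ has a symmetric log-concave density. Its tail $P(t)=\Pr(|s|>t)$ is log-concave on $[0,\infty)$ with $P(0)=1$, so $P(t+t')\le P(t)P(t')$. For $b>0$, Chebyshev's inequality now gives
$$\mathbb E\big[|s|1_{|s|>b/2}\big]\le2\int_{b/4}^\infty P\le2P(b/8)\int_{b/8}^\infty P\le\frac{16\eta^2}{b^2}\mathbb E(8|s|-b)_+.\tag{16}$$

*One tent.* We claim that, for every real $b$,
$$\mathbb E\big(|s|-|\langle a,w\rangle-b|\big)_+\le\frac{16\eta^2}{b_0^2}\Big[\mathbb E(|T|-|b|)_++\mathbb E(8|s|-|b|)_+\Big].\tag{17}$$
If $|b|\le b_0$, the left side is at most $\eta^2/b_0$, while $\mathbb E(|T|-|b|)_+\ge b_0/2$.

If $|b|>b_0$, the event $|s|>|b|/2$ is handled by (16). On its complement the tent is supported in $|t|\ge|b|/2$. There (14) gives
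$$f(t)\le\frac4{|b|}\Pr(|T|\ge2|b|)\le\frac4{b^2}\mathbb E(|T|-|b|)_+.$$
Multiplying by the area $s^2$ and averaging proves (17).

*Summation.* Take $a=a_j$ in (17), integrate against the second-derivative measure of $\phi_j$, and sum over $j$. By (5) and (7),
$$\mathbb E\Delta_h\Omega(w)\le\frac{16\eta^2}{b_0^2}\big[\mathbb E\Delta_Y\Omega(0)+\mathbb E\Delta_{8h}\Omega(0)\big]\le\frac{C\rho\eta^2}{b_0^2}.$$
The subgradient $v=\sum_j\phi_j'(\langle a_j,w\rangle)a_j$ is independent of $h$ and satisfies $\tau\|v\|_2\le|v|_W\le C\rho$. So $\mathbb E\langle v,h\rangle^2\le C\rho\eta^2/b_0^2$ as well. Averaging (8) and using (15) gives
$$\frac{2\rho}n\le\frac{C\rho^3}{(p\tau M)^2},$$
which proves the theorem. ■

### A.5 Proof of Corollary 2

*Lower bound in (i).* Let $z=uv^T$, where $u,v$ are independent uniform unit vectors. Then
$$\mathbb E\langle a,z\rangle^2=\frac{\|a\|_F^2}{d_1d_2},\qquad\mathbb E\langle a,z\rangle^4\le\frac{3\,\mathbb E\|av\|_2^4}{d_1^2}\le\frac{9\|a\|_F^4}{(d_1d_2)^2}.$$
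The Paley–Zygmund inequality gives $p=1/36$ and $\tau=(2d_1d_2)^{-1/2}$. From $\|G\|_F^2\le\|G\|\,\|G\|_{\rm op}$ and the standard bound $\mathbb E\|G\|_{\rm op}\le\sqrt{d_1}+\sqrt{d_2}$, we get
$$\mathbb E\|G\|\ge\frac{(\mathbb E\|G\|_F)^2}{\mathbb E\|G\|_{\rm op}}\ge c\sqrt{kd_1d_2}.$$
Now apply Theorem 2.

*Lower bound in (ii).* Let $z$ be a uniformly random column of $D$. Then $\mathbb E\langle a,z\rangle^2=\|a\|_2^2/d$. By (3) and Paley–Zygmund, we may take $p=c_K^2/16$ and $\tau=c_K/(4\sqrt d)$.

Every point has an $\ell_1$-minimal code supported on independent columns. So $W$ is covered by at most $4^d$ cross-polytopes, each of volume at most $2^d/d!$ by Hadamard's inequality. Hence
$$\Pr(\|G\|\le d/20)\le(2\pi)^{-d/2}(d/20)^d\,8^d/d!\le1/2.$$
Thus $\mathbb E\|G\|\ge d/40$, and Theorem 2 applies.

*Upper bounds.* In both cases $W$ lies in the Euclidean unit ball and $\|h\|\le\sqrt k\|h\|_2$. An orthonormal basis with both labels and the square loss produces the ridge penalty. By Lemma 1(a), a multiple of it has cost at most $C\sqrt{k/n}$. Every cost is also at most $4\sigma$.

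For $\rho_n^*$, let $q=1+1/\log(8k)$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$, both for vectors and for Schatten norms [Ball *et al.*, 1994]. Here $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$. Apply Lemma 1(a) to the squared Schatten $q$-norm in (i), and to $\min\{\|\gamma\|_q^2:D\gamma=w\}$ in (ii). The latter inherits strong convexity because $\|D\gamma-D\gamma'\|\le\|\gamma-\gamma'\|_1$. ■

### A.6 Proof of Proposition 1

Here $\chi(t)=1-t$ on $[-1,1]$. The proof of Lemma 2 uses only two facts about the learner:
$$|a|_W-\langle a,w(a)\rangle\le\rho,\qquad\langle x,w(v+x/n)-w(v)\rangle\le\rho,$$
for $a,x\in X$ and $v\in X/2$. Suppose that the average regret is always at most $\rho/8$.

The first fact follows by presenting $(a,1)$ in every round, since $\langle a,w(ta)\rangle$ is nondecreasing in $t$.

For the second, let $l=\lfloor n/4\rfloor\ge n/8$. Present $(nv/(n-2l),1)$ for $n-2l$ rounds, followed by $l$ pairs $(x,1),(x,-1)$. The prefix has nonnegative regret. Each pair adds exactly $\langle x,w(v+x/n)-w(v)\rangle$ to the regret, so this quantity is at most $\rho$.

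Thus (7) and (8) hold, and the lower bound proofs use nothing else about the learner. ■

### A.7 Proof of Theorem 3

Taking the infimum over $t$ in (4) leaves a finite convex penalty, so the cost is at least $\rho_n^*$. By Lemma 1(b), it remains to approximate any convex $\Omega$ uniformly on $W$ by such penalties, up to constants.

First approximate $\Omega$ by a maximum of finitely many affine functions $\langle g_j,w\rangle+c_j$. As $\lambda\downarrow0$, this maximum is the uniform limit of $\lambda\log Z(w)$, where
$$Z(w)=\sum_jp_je^{\langle a_j,w\rangle},\qquad a_j=g_j/\lambda,\quad p_j=e^{c_j/\lambda}.$$

Fix $\lambda$. Take the source example $(0,1)$ with weight $\lambda$ and the examples $(a_j,-1)$ with weights $\lambda Kp_j$. Substituting $t=s-\log K$, the source risk becomes $\lambda(\log K+F_K(w,s))$, where
$$F_K(w,s)=\log(K^{-1}+e^{-s})+K\sum_jp_j\log\left(1+K^{-1}e^{\langle a_j,w\rangle+s}\right).$$
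As $K\to\infty$, this converges uniformly on compact sets to $-s+Z(w)e^s$. The limit has minimum $1+\log Z(w)$ at $s_w=-\log Z(w)$, and exceeds this minimum by at least $1/e$ at $s_w\pm1$.

Since $F_K$ is convex in $s$, for large $K$ its minimum lies in $[s_w-1,s_w+1]$ for all $w\in W$. Hence $\min_sF_K(w,s)\to1+\log Z(w)$ uniformly on $W$. ■

## References

[Attia and Koren, 2022] A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. In *COLT*, 2022.

[Ball *et al.*, 1994] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

[Blitzer *et al.*, 2008] J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman. Learning bounds for domain adaptation. In *NIPS*, 2008.

[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

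[Bretagnolle and Dacunha-Castelle, 1969] J. Bretagnolle and D. Dacunha-Castelle. Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. *Ann. Sci. École Norm. Sup.*, 2, 1969.

[Cheng *et al.*, 2019] C. Cheng, D. Levy, and J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.

[Daumé III, 2007] H. Daumé III. Frustratingly easy domain adaptation. In *ACL*, 2007.

[Gatmiry *et al.*, 2024] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336.

[Ghai *et al.*, 2020] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. In *ALT*, 2020.

[D. Huang *et al.*, 2020] D. Huang, N. Stein, D. Rubin, and S. Kou. Catalytic prior distributions with application to generalized linear models. *PNAS*, 117, 2020.

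[H.-Y. Huang *et al.*, 2020] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16, 2020.

[Johnson *et al.*, 2025] E. Johnson, D. Martínez-Rubio, C. Pike-Burke, and P. Rebeschini. On the necessity of adaptive regularisation: Optimal anytime online learning on $\ell_p$-balls. arXiv:2506.19752.

[Kashin, 1977] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[Li and Huang, 2024] W. Li and D. Huang. Regularization using synthetic data for high-dimensional inference. arXiv:2407.04194.

[Liu *et al.*, 2017] T. Liu, Q. Yang, and D. Tao. Understanding how feature structure transfers in transfer learning. In *IJCAI*, 2017.

[Maurer *et al.*, 2013] A. Maurer, M. Pontil, and B. Romera-Paredes. Sparse coding for multitask and transfer learning. In *ICML*, 2013.

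[Naor and Schechtman, 2016] A. Naor and G. Schechtman. Pythagorean powers of hypercubes. *Annales de l'Institut Fourier*, 66, 2016.

[Owen, 2007] A. Owen. Infinitely imbalanced logistic regression. *JMLR*, 8, 2007.

[Shidani *et al.*, 2025] A. Shidani, T. Farghly, Y. Sun, H. Ganjgahi, and G. Deligiannidis. Beyond real data: Synthetic data through the lens of regularization. arXiv:2510.08095.

[Srebro *et al.*, 2011] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

[Vary *et al.*, 2024] S. Vary, D. Martínez-Rubio, and P. Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv:2412.15956.
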